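\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,booktabs,hyperref}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\R}{\mathbb{R}}

\title{The Price of Coherence in Fault-Tolerant AMM-Based Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of manipulating an AMM-based oracle whose exchange rates must be \emph{coherent}, that is, ratios of a single price vector. We use the one-shot, fee-free model of M\"uller, Moumeni and Messaoudi, extended to networks with cross pairs and known liquidity curves. Up to $k\ge1$ pools are faulty and can be moved for free, and the network stays connected when any $2k$ pools are removed. The benchmark is the best cost attainable when each pair is priced on its own.

Let $m\ge3$ be the length of the longest cycle among the quoted pairs. With concentrated liquidity, the largest fraction of the benchmark that coherent oracles can guarantee, over all networks and distortion levels, is exactly $1/m$. A ring of pools rules out anything better for every aggregation rule, already with one faulty pool, and a matching oracle always exists. For constant-product pools, the optimal fraction tends to $m/(2m-2)$ as the distortion vanishes, and an explicit oracle built from smallest enclosing balls retains more than $2/5$ at every distortion level. We do not address efficient on-chain evaluation.
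\end{abstract}

\section{Introduction}

A lending protocol with many assets rarely depends on one exchange rate. Each position compares some collateral with some debt, so many cross rates have to resist manipulation at once. If the protocol assigns one price to each asset, these rates are \emph{coherent}: their product around every cycle equals one.

M\"uller, Moumeni and Messaoudi~\cite{MMM} measure the security of an oracle built on automated market makers (AMMs) by the least mark-to-market loss needed to distort it by a factor $r$. For constant-product market makers (CPMMs) in a star around a num\'eraire, they show that liquidity weights are optimal asset by asset, among weighted medians and, locally, among weighted means. They recommend medians when some pools may be broken, and they leave cross pairs and concentrated-liquidity market makers (CLMMs) to future work.

We determine how far this asset-by-asset optimality can be extended. Priced on its own, every pair has an optimal fault-tolerant oracle. Once the quoted pairs contain a cycle, these optima can be incompatible, and we quantify the loss that every coherent oracle must then accept. All results concern one-shot attacks without fees, known liquidity curves, at most $k$ faulty pools, and networks that remain connected after any $2k$ pools are deleted.

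\paragraph{Constant product vs.\ concentrated liquidity.}
The two kinds of pool behave differently. With CLMMs, the worst-case loss factor equals the length $m$ of the longest quoted cycle, so it is the number of assets when all cross rates are quoted. With CPMMs, it is below $5/2$ for any number of assets. The reason is that the cost of a CPMM attack is a squared Euclidean norm, and the sharp small-distortion factor $2-2/m$ is the square of the constant in Jung's theorem for $m$ points.

\paragraph{Contributions and Organization.}
Section~\ref{sec:model} sets up the model and Section~\ref{sec:pairwise} identifies the pairwise optimum $\Gamma$. For $m\ge3$, we then prove the following.
\begin{itemize}
\item For all $k\ge1$ and $r>1$, there is a CLMM network on which no coherent oracle retains a fraction $\sqrt r/m$ of $\Gamma$ at level $r$. There is also a CPMM network on which none retains $rm/(2m-2)$ (Theorem~\ref{thm:ring}).
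\item On every CLMM network, some coherent oracle retains $1/m$ at all levels (Theorem~\ref{thm:general}). A constant fraction can be retained if $\Gamma$ is evaluated at a smaller distortion (Proposition~\ref{prop:max}).
\item On every CPMM network, any fraction below $m/(2m-2)$ can be retained at small distortions, where ``small'' does not depend on the network (Theorem~\ref{thm:local}).
\item On every CPMM network, one explicit oracle retains more than $2/5$ for all pairs and all levels (Theorem~\ref{thm:ball}).
\end{itemize}

\paragraph{Relation to prior work.}
The closest work is~\cite{MMM}, from which we take the cost metric and the single-pool formula. It optimizes weights within two families of aggregators, whereas our bounds range over all aggregation rules. Our tools have antecedents in robust statistics and Byzantine agreement, which are credited in Section~\ref{sec:related}.

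\section{Background and Model}\label{sec:model}

\subsection{Pool Networks and Notation}

\paragraph{Liquidity profiles.}
A \emph{network} is a multigraph with a finite set $V$ of assets as vertices and a finite set $E$ of pools as edges. Pool $e$ trades a base asset $e^+$ against a quote asset $e^-$. It has a profile $L_e:(0,\infty)\to(0,\infty)$ that is piecewise constant with finitely many pieces. At marginal price $p$, its base and quote reserves are
\[
x_e(p)=\int_p^\infty \frac{L_e(q)}{2q^{3/2}}\,dq,\qquad y_e(p)=\int_0^p \frac{L_e(q)}{2q^{1/2}}\,dq .
\]
This is a Uniswap v3 pool~\cite{v3} with some full-range liquidity, and we call it a CLMM. It is a CPMM when $L_e$ is constant.

\paragraph{Single-pool cost.}
Let $P\in\R_{>0}^V$ be the efficient prices. Pool $e$ starts at $p_e(P):=P_{e^+}/P_{e^-}$, and we write $\bm p(P)=(p_e(P))_e$. Trading the pool to price $p$ loses
\begin{equation}\label{eq:cost}
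c_e(P,p)=\int_{p_e(P)}^{p}\bigl(qP_{e^-}-P_{e^+}\bigr)\frac{L_e(q)}{2q^{3/2}}\,dq ,
\end{equation}
the change in the value of its reserves at prices $P$. This loss is continuous and vanishes at $p_e(P)$. It increases strictly and without bound as $p$ moves away in either direction. For a CPMM it is the formula of~\cite{MMM}:
\begin{equation}\label{eq:cpmm}
c_e(P,p)=L_e\sqrt{P_{e^+}P_{e^-}}\;f\!\Bigl(\frac{p}{p_e(P)}\Bigr),\qquad f(t)=\sqrt t+\frac1{\sqrt t}-2 .
\end{equation}

\paragraph{Faulty pools.}
The attacker chooses a set $F$ of at most $k$ pools whose quotes can be set for free. Producing the quote vector $\bm p$ then costs
\[
C_F(P,\bm p):=\sum_{e\notin F}c_e(P,p_e).
\]
We use the same notation for larger sets of pools. A network is \emph{admissible} if it stays connected when any $2k$ pools are deleted.

\subsection{Robustness Metric and Coherence}

Let $H$ be a simple graph on $V$ whose edges are the \emph{quoted pairs}. An \emph{oracle} $A$ is any map from quote vectors to rates $\hat p_{ab}=1/\hat p_{ba}>0$ for $ab\in H$. It may depend on the network, on $H$ and on $k$, but not on $P$ or $F$. It is \emph{coherent} if its output always has the form $\hat p_{ab}=\hat P_a/\hat P_b$ for some $\hat P\in\R^V_{>0}$. Put $\delta(x,y)=\max\{x/y,y/x\}$.

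\begin{definition}[Cost of manipulation]
For $r>1$ and $ab\in H$,
\[
\Cost_A(r;P,ab):=\inf\bigl\{C_F(P,\bm p):\ |F|\le k,\ \delta\bigl(\hat p_{ab}(\bm p),P_a/P_b\bigr)\ge r\bigr\}.
\]
\end{definition}

\paragraph{Scenarios.}
Given observed quotes $\bm p$, a \emph{scenario} is a pair $(P,F)$ with $|F|\le k$. It is a possible account of how the quotes arose, and its cost is $C_F(P,\bm p)$. A scenario is \emph{free} if this cost is $0$ and \emph{unit} if it is $1$. Costs are homogeneous of degree one in $P$, so every scenario that is not free can be rescaled to a unit one.

\section{Manipulation of Pairwise Oracles}\label{sec:pairwise}

Our benchmark is the cost of moving all but $2k$ pools to a false price vector:
\[
\Gamma(r;P,ab):=\inf\bigl\{C_D(P,\bm p(Q)):\ |D|\le 2k,\ Q\in\R^V_{>0},\ \delta(Q_a/Q_b,P_a/P_b)\ge r\bigr\}.
\]
For CPMMs on a single pair and $k=0$, this is the value $y_{\mathrm{tot}}f(r)$ obtained in~\cite{MMM} under perfect arbitrage, where $y_{\mathrm{tot}}$ is the total quote depth. A routine two-point argument shows that $\Gamma$ is the right yardstick.

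\begin{proposition}\label{prop:pair}
On an admissible network, every oracle whose cost is positive for all $r>1$, $P$ and $ab\in H$ satisfies $\Cost_A\le\Gamma$. Some oracle, not necessarily coherent, satisfies $\Cost_A=\Gamma$ for all $r$, $P$ and $ab\in H$.
\end{proposition}
\begin{proof}
Deferred to Appendix~\ref{app:scen}.
\end{proof}

We say that $A$ \emph{retains $\alpha$ at level $r$} if $\Cost_A(r;P,ab)\ge\alpha\,\Gamma(r;P,ab)$ for all $P$ and all $ab\in H$. When $H$ is a forest, and in particular a star, every oracle is coherent, so coherence costs nothing. From now on, $H$ contains a cycle and $m\ge3$ is the length of its longest one.

\section{Manipulation of Coherent Oracles}\label{sec:coherent}

We first construct networks that limit every coherent oracle, and then give oracles that match these limits. Table~\ref{tab:summary} collects the results.

\begin{table}[t]
\centering
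\caption{Fraction of the pairwise optimum $\Gamma$ retained by coherent oracles on admissible networks, for $k\ge1$ and a longest quoted cycle of length $m\ge3$.}
\label{tab:summary}
\small
\setlength{\tabcolsep}{6pt}
\begin{tabular}{@{}llcc@{}}
\toprule
\textbf{Pools} & \textbf{Levels} & \textbf{Always attainable} & \textbf{Cannot be beaten}\\
\midrule
CLMM & all $r$ at once & $1/m$ & $1/m$\\
CLMM & one fixed $r$ & $1/m$ & $\sqrt r/m$\\
CPMM & $r\to1$ & $m/(2m-2)-o(1)$ & $m/(2m-2)+o(1)$\\
CPMM & all $r$ at once & $2/5$ & $m/(2m-2)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{A Ring of Pools}\label{sec:ring}

Fix $k\ge1$ and $r>1$. Label a longest cycle of $H$ by the residues modulo $m$. \emph{Link} $j$ consists of $k+1$ pools with base $j+1$ and quote $j$: there are $k$ \emph{deep} CPMMs of liquidity $M$ and one \emph{thin} pool with profile $L$. Every asset off the ring is joined to asset $0$ by $2k+1$ CPMMs. This network is admissible.

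Put $\sigma=r^{1/(m-1)}$. For each $j$, define prices by
\[
P^j_{j+1+i}=\sigma^{i}\qquad(0\le i\le m-1),
\]
and price the assets off the ring like asset $0$. Under $P^j$, the efficient price on link $j$ is $1/r$, and on every other link it is $\sigma$.

Now let the oracle see $\sigma$ on all deep pools, a common quote $p^\circ$ on all thin pools, and $1$ off the ring. Under $P^j$, the attacker produces these quotes by declaring the deep pools of link $j$ faulty and trading only thin pools. The cost $C^\circ$ depends on neither $j$ nor $M$.

A coherent oracle has $\prod_j\hat P_{j+1}/\hat P_j=1$, so $\hat P_{j+1}/\hat P_j\ge1$ for some $j$. That rate is wrong by a factor of at least $r$ under $P^j$. Hence
\begin{equation}\label{eq:attack}
\Cost_A\bigl(r;P^j,\{j,j+1\}\bigr)\le C^\circ\qquad\text{for some }j .
\end{equation}
It remains to choose $L$ and $p^\circ$ so that $\Gamma$ is large compared with $C^\circ$.

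\begin{theorem}\label{thm:ring}
Let $k\ge1$, $r>1$, and let $H$ have a longest cycle of length $m\ge3$.
\begin{enumerate}
\item[(a)] There is an admissible CLMM network on which no coherent oracle retains $\sqrt r/m$ at level $r$.
\item[(b)] There is an admissible CPMM network on which no coherent oracle retains $rm/(2m-2)$ at level $r$.
\end{enumerate}
\end{theorem}
\begin{proof}
Deferred to Appendix~\ref{app:ring}.
\end{proof}

For example, take three assets, six pools and one fault. For a suitable profile, every coherent oracle admits a distortion by a factor $1.1$, at some efficient prices, for less than $35\%$ of the pairwise optimum.

\subsection{Arbitrary Liquidity Profiles}

\begin{theorem}\label{thm:general}
Let $H$ have a longest cycle of length $m\ge3$. Every admissible CLMM network has a coherent oracle that retains $1/m$ at every level $r>1$.
\end{theorem}
\begin{proof}
Deferred to Appendix~\ref{app:general}.
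\end{proof}

Letting $r\downarrow1$ in Theorem~\ref{thm:ring}(a) shows that $1/m$ is optimal for $k\ge1$. The dependence on $m$ disappears if the benchmark is taken at a smaller distortion. Define the \emph{maximum oracle} as follows. If a free scenario exists, it reports the prices of that scenario. Otherwise it reports $\hat P_a=\sup P_a$, the supremum being over unit scenarios.

\begin{proposition}\label{prop:max}
On every admissible CLMM network, the maximum oracle satisfies, for all $r>1$, $P$, $ab$ and $0<\theta<1$,
\[
\Cost_A(r;P,ab)\ge\theta\,\Gamma\bigl(\theta+(1-\theta)r;P,ab\bigr).
\]
\end{proposition}
\begin{proof}
Deferred to Appendix~\ref{app:general}.
\end{proof}

\subsection{CPMM Pools}

Fix the quotes $\bm p$. For $w\in\R^V$ define $\nabla w\in\R^E$ by
\[
(\nabla w)_e=\sqrt{L_e}\,\bigl(p_e^{-1/4}w_{e^+}-p_e^{1/4}w_{e^-}\bigr).
\]
By~\eqref{eq:cpmm}, $c_e(P,p_e)=(\nabla\sqrt P)_e^2$. The \emph{residual} $\xi$ of a scenario $(P,F)$ is the vector $\nabla\sqrt P$ with its entries in $F$ set to zero. The cost of the scenario is $\|\xi\|^2$, so unit scenarios have unit residuals.

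\paragraph{Small distortions.}
The next result matches Theorem~\ref{thm:ring}(b) as $r\to1$.

\begin{theorem}\label{thm:local}
For all $m\ge3$ and $K>2-2/m$ there is $r_0=r_0(m,K)>1$ with the following property. If the longest cycle of $H$ has length $m$, then every admissible CPMM network has a coherent oracle that retains $1/K$ at every level $1<r\le r_0$.
\end{theorem}
\begin{proof}
Deferred to Appendix~\ref{app:local}.
\end{proof}

\paragraph{All distortions.}
The \emph{ball oracle} also reports the prices of a free scenario when there is one. Otherwise it reports $\hat P_a=S_a^2$, where $S_a$ is the radius of the smallest closed ball in $\R^E$ containing
\[
\{0\}\cup\bigl\{\sqrt{P_a}\,\xi:\ (P,F)\text{ a unit scenario with residual }\xi\bigr\}.
\]
This rule depends on neither $H$ nor $r$.

\begin{theorem}\label{thm:ball}
On every admissible CPMM network and for every $H$, the ball oracle retains $1/\kappa(r)$ at each level $r>1$, where, with $R=\sqrt r$,
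\[
\kappa(r)=\min\Bigl\{\frac{4(R+1)}{R+3}+\frac{R-1}{R+1},\ \ 2+\frac{3R+1}{R^2(R+3)}\Bigr\}.
\]
Moreover $\kappa(r)<5/2$ for all $r$, and $\kappa(r)\to2$ as $r\to1$ and as $r\to\infty$.
\end{theorem}
\begin{proof}
Deferred to Appendix~\ref{app:ball}.
\end{proof}

By Theorem~\ref{thm:ring}(b), the limit $2$ at $r\to1$ is the best constant that does not depend on $m$.

\section{Related Work}\label{sec:related}

\paragraph{AMM oracles and pool networks.}
Angeris and Chitra~\cite{AC} show that the reserves of a pool minimize their value at the pool's own price. Lemma~\ref{lem:mix} is a consequence of that fact. Devorsetz and Herlihy~\cite{DH} describe arbitrage-free pool networks through a global valuation, which is our notion of coherence, and study rebalancing by liquidity providers. Li and Xu~\cite{LX} document how common cross pairs are and how they bias valuation metrics. To our knowledge, the effect of coherence on the optimal cost of manipulation has not been determined before.

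\paragraph{Robust aggregation.}
Estimating a scalar by intersecting the constraints of competing hypotheses goes back at least to Huber's robust confidence limits~\cite{Huber}. Helly's theorem plays the same role in multidimensional Byzantine agreement~\cite{MH,VG}. Deleting $2k$ sources to tolerate $k$ faults is standard, see e.g.~\cite{GV}. Smallest enclosing balls are used for Byzantine aggregation in~\cite{CM,CMMS}, where the balls enclose input vectors or their centroids. Our oracle instead encloses residuals and reads a price from the radius. Lemma~\ref{lem:jung} is a weighted variant of the variance argument behind Jung's theorem~\cite{Jung}.

\paragraph{Consistency around cycles.}
The ring is a priced relative of Condorcet's paradox. Van Veelen~\cite{vV} proves an axiomatic impossibility theorem for consistent multilateral comparisons. Robust synchronization~\cite{LS} recovers vertex labels from corrupted pairwise ratios. These works do not model an attacker who pays to move each ratio along a bonding curve.

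\section{Discussion and Future Work}

\paragraph{Scope of the lower bound.}
Theorem~\ref{thm:ring} is a worst-case statement, and its deep pools are much deeper than its thin ones. The factor $m$ compares costs at the same distortion. By Proposition~\ref{prop:max}, it can only occur where $\Gamma$ rises steeply in $r$, as it does next to a narrow band of liquidity.

\paragraph{Remaining gaps.}
For CPMMs, we have not determined the best fraction valid at all levels at once. It lies between $2/5$ and $m/(2m-2)$. For CLMMs at one fixed level, our bounds differ by a factor $\sqrt r$.

\paragraph{Implementation.}
Our oracles range over all sets of $k$ faulty pools, and we make no claim about their running time. Fees, dwell times and attackers who change liquidity lie outside the model.

\section{Conclusion}

Pair-by-pair optimality is compatible with coherence when the quoted pairs form a forest. With a quoted cycle and one faulty pool, it can fail. The worst-case loss factor is exactly $m$ for concentrated liquidity. For constant-product pools it tends to $2-2/m$ at small distortions and never exceeds $5/2$.

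\appendix

\section{Scenarios and the Pairwise Optimum}\label{app:scen}

All networks in the appendices are admissible. The \emph{reach} of a budget $B\ge0$ is
\[
\rho(B;P,ab):=\max\bigl\{\delta(Q_a/Q_b,P_a/P_b):\ |D|\le2k,\ C_D(P,\bm p(Q))\le B\bigr\}.
\]
The budget confines each pool outside $D$ to a compact price interval, and these pools connect $V$. So the feasible $Q$ form a compact set up to scaling, and the maximum is attained. For the same reason, $\Gamma$ is attained and is positive for $r>1$. Thus
\begin{equation}\label{eq:inverse}
\rho(B;P,ab)\ge r\iff\Gamma(r;P,ab)\le B .
\end{equation}

\paragraph{Reduction to unit scenarios.}
Call the reported rates \emph{$K$-safe} at $\bm p$ if, for all scenarios $(P,F)$ and all $ab\in H$,
\[
\delta(\hat p_{ab},P_a/P_b)\le\rho\bigl(K\,C_F(P,\bm p);P,ab\bigr).
\]
By~\eqref{eq:inverse}, an oracle that is always $K$-safe retains $1/K$ at every level.

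If $(P^0,F^0)$ is free, then reporting $P^0$ is $1$-safe. Indeed, $\bm p$ agrees with $\bm p(P^0)$ outside $F^0$, so $C_{F\cup F^0}(P,\bm p(P^0))\le C_F(P,\bm p)$. All oracles constructed below report $P^0$ in this case, which meets every guarantee that we claim. In the constructions we therefore fix quotes with no free scenario. By homogeneity, it is enough to treat unit scenarios.

\begin{lemma}\label{lem:bounded}
If no scenario is free, the price vectors of unit scenarios are bounded.
\end{lemma}
\begin{proof}
Otherwise, for some $F$, there are price vectors of sup norm $1$ whose cost tends to $0$. Pass to a limit $P^0\ge0$. If $P^0$ is positive, then $(P^0,F)$ is free, a contradiction. If not, some pool outside $F$ joins an asset with $P^0_a=0$ to an asset with $P^0_b>0$. By~\eqref{eq:cost}, its cost tends to $P^0_b$ times its reserve of $b$, which is positive. This is again a contradiction. \qed
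\end{proof}

Hence the maximum oracle and the ball oracle report finite positive prices.

\begin{lemma}\label{lem:mix}
Let $(P,F)$ and $(P',F')$ be unit scenarios. Put $D=F\cup F'$ and $Q=sP+tP'$, where $s,t\ge0$ are not both zero. Then
\[
s\,C_D(P,\bm p(Q))+t\,C_D(P',\bm p(Q))\le s+t .
\]
In particular, for $s=1$ we have $\delta(Q_a/Q_b,P_a/P_b)\le\rho(1+t;P,ab)$ for every pair.
\end{lemma}
\begin{proof}
By~\eqref{eq:cost}, the difference $\Lambda(P'')=C_D(P'',\bm p)-C_D(P'',\bm p(Q))$ is linear in $P''$. Therefore $s\Lambda(P)+t\Lambda(P')=\Lambda(Q)=C_D(Q,\bm p)\ge0$. Now use $C_D(P,\bm p)\le1$ and $C_D(P',\bm p)\le1$. \qed
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:pair}}

\emph{Upper bound.} An oracle with positive cost at all levels must report $Q_a/Q_b$ whenever a scenario with prices $Q$ is free. Take $D$ and $Q$ feasible for $\Gamma(r;P,ab)$, and split $D$ into disjoint sets $F,F'$ of size at most $k$. The attacker declares $F$ faulty, leaves $F'$ untouched, and moves every pool outside $F'$ to $\bm p(Q)$. This costs $C_D(P,\bm p(Q))$. The scenario $(Q,F')$ is then free, so the oracle reports $Q_a/Q_b$.

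\emph{Attainment.} Fix $ab$. Each unit scenario gives a compact interval
\[
\{x:\ \delta(x,P_a/P_b)\le\rho(1;P,ab)\}.
\]
Given two unit scenarios, put $D=F\cup F'$ and $Q_t=(1-t)P+tP'$ for $t\in[0,1]$. The closed sets $\{t:C_D(P,\bm p(Q_t))\le1\}$ and $\{t:C_D(P',\bm p(Q_t))\le1\}$ contain $0$ and $1$ respectively. By Lemma~\ref{lem:mix} they cover $[0,1]$, so they meet. Hence the two intervals intersect.

Compact intervals that intersect pairwise have a common point, and reporting such a point is $1$-safe. So $\Cost_A\ge\Gamma>0$, and the upper bound gives equality. \qed

\section{Analysis of the Ring}\label{app:ring}

We prove Theorem~\ref{thm:ring}. Fix $j$. Let $\gamma_i(t)$ be the cost, under $P^j$, of multiplying the price of the thin pool of link $i$ by $t$. Set
\[
\Gamma_\infty:=\min_{i\ne j}\ \min\bigl\{\gamma_j(r)+\gamma_i(1/r),\ \gamma_j(1/r)+\gamma_i(r)\bigr\}.
\]
By rotational symmetry, $\Gamma_\infty$ does not depend on $j$.

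\begin{lemma}\label{lem:ring}
$\liminf_{M\to\infty}\Gamma(r;P^j,\{j,j+1\})\ge\Gamma_\infty$.
\end{lemma}
\begin{proof}
Consider feasible pairs $(D,Q)$ of bounded cost along a sequence $M\to\infty$. We may assume that $D$ is constant. Let $t_i$ be the factor by which $Q$ changes the price on link $i$. Then $\prod_it_i=1$ and $\delta(t_j,1)\ge r$.

If link $i$ has a deep pool outside $D$, then $t_i\to1$. So $D$ contains all deep pools of link $j$, and all deep pools of some other link $i$. These $2k$ pools exhaust $D$. Consequently $t_it_j\to1$, and the thin pools of both links are paid for. Along a subsequence, either $t_j\ge r$ and $\limsup t_i\le1/r$, or $t_j\le1/r$ and $\liminf t_i\ge r$. Monotonicity and continuity of the costs give the claim. \qed
\end{proof}

By~\eqref{eq:attack} and Lemma~\ref{lem:ring}, no coherent oracle retains $\alpha$ at level $r$ if $C^\circ<\alpha\Gamma_\infty$ and $M$ is large. We verify this inequality in the two cases.

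\subsection*{Concentrated liquidity}

Put $q_0=\sigma/r$. Since $m\ge3$, we have $1/r<q_0<1$. For small $\varepsilon>0$, let $J=[q_0,q_0+\varepsilon]$, and choose the profile as follows:
\begin{itemize}
\item $L=1/\varepsilon$ outside $[1/r,\sigma]$;
\item $L=\varepsilon$ on $[1/r,\sigma]\setminus J$;
\item on $J$, $L$ is the constant for which crossing $J$ trades one unit of the base asset.
\end{itemize}
As $\varepsilon\to0$, the cost of crossing $J$ tends to $|q_0P_{e^-}-P_{e^+}|$ by~\eqref{eq:cost}. The cost of any other movement inside $[1/r,\sigma]$ tends to $0$.

Take $p^\circ=\sigma$. The attack trades only the thin pool of link $j$, from $1/r$ to $\sigma$. Its base asset has price $1$ and its quote asset has price $r$, so $C^\circ\to q_0r-1=\sigma-1$. The terms of $\Gamma_\infty$ behave as follows.
\begin{itemize}
\item Moving link $j$ from $1/r$ to $1$ crosses $J$, so $\gamma_j(r)\to\sigma-1$.
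\item Moving link $i\ne j$ from $\sigma$ to $q_0$ also crosses $J$, so $\gamma_i(1/r)\to(\sigma-q_0)P^j_i$. The least value of $P_i^j$ is $1$.
\item Moving link $j$ from $1/r$ to $1/r^2$ meets liquidity $1/\varepsilon$, so $\gamma_j(1/r)\to\infty$.
\end{itemize}
Using the AM--GM inequality and $\sigma^{m-2}<r$, we get
\[
\frac{\Gamma_\infty}{C^\circ}\ \longrightarrow\ 1+\frac{\sigma-q_0}{\sigma-1}=1+\sum_{i=0}^{m-2}\sigma^{-i}\ \ge\ 1+(m-1)\sigma^{-(m-2)/2}\ >\ \frac m{\sqrt r}.
\]
Choosing $\varepsilon$ small and then $M$ large proves part (a).

\subsection*{Constant product}

Take $L\equiv1$ and $p^\circ=1$. All prices lie in $[1,r]$, so~\eqref{eq:cpmm} gives
\[
C^\circ\le rf(r)+(m-1)rf(\sigma).
\]
Since $f(e^x)=2\cosh(x/2)-2$, the ratio $f(e^x)/x^2$ increases for $x>0$. Hence $f(\sigma)\le f(r)/(m-1)^2$, and $C^\circ\le rf(r)\,m/(m-1)$. On the other hand, $\Gamma_\infty=(\sqrt r+\sqrt\sigma)f(r)>2f(r)$. Thus $C^\circ/\Gamma_\infty<rm/(2m-2)$, which proves part (b). \qed

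\section{Coherent Oracles for Arbitrary Profiles}\label{app:general}

A \emph{constraint} on $\hat P$ is a condition $\delta(\hat P_a/\hat P_b,P_a/P_b)\le\rho$ with $ab\in H$ and $1\le\rho<\infty$. The next lemma is the usual criterion for systems of difference constraints.

\begin{lemma}\label{lem:cycle}
A family of constraints has a common solution if the following holds. For every closed walk $a_1,\dots,a_\ell,a_{\ell+1}=a_1$ in $H$ with $2\le\ell\le m$, and every choice of a constraint $(P^j,\rho_j)$ from the family on each step $a_ja_{j+1}$,
\begin{equation}\label{eq:cycle}
\prod_{j=1}^\ell\frac{P^j_{a_j}}{P^j_{a_{j+1}}}\le\prod_{j=1}^\ell\rho_j .
\end{equation}
\end{lemma}
\begin{proof}
For each pair that carries a constraint, give the arc $a\to b$ the length $\inf\log(\rho P_b/P_a)$, the infimum being over the constraints on that pair. The case $\ell=2$ shows that these lengths are finite. Simple directed cycles have at most $m$ arcs, so by~\eqref{eq:cycle} none has negative length.

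Let $\log\hat P_b$ be the least length of a walk ending at $b$, including the empty walk. Then $\log\hat P_b-\log\hat P_a$ is at most the length of $a\to b$ for every arc. So all constraints hold. \qed
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:general}}

For each unit scenario and each quoted pair, impose the constraint with tolerance $\rho(m;P,ab)$. A common solution is $m$-safe, so it suffices to check~\eqref{eq:cycle}.

Given $\ell\le m$ unit scenarios, put $Q=\sum_iP^i$. For every $j$,
\[
Q=\frac1{\ell-1}\sum_{i\ne j}\bigl(P^j+(\ell-1)P^i\bigr).
\]
Each summand satisfies the $j$th constraint, by Lemma~\ref{lem:mix} with $t=\ell-1$. The solutions of a constraint form a convex cone, so $Q$ satisfies it too. Multiplying the inequalities $P^j_{a_j}/P^j_{a_{j+1}}\le\rho_j\,Q_{a_j}/Q_{a_{j+1}}$ gives~\eqref{eq:cycle}. \qed

\subsection*{Proof of Proposition~\ref{prop:max}}

Let $(P,F)$ be a unit scenario in which the pair is distorted by at least $r$. Name the assets so that $\hat P_a/P_a\ge r\nu$, where $\nu:=\hat P_b/P_b\ge1$. For any $1<r'<r$, some unit scenario has $P'_a/P_a\ge r'\nu$, and necessarily $P'_b/P_b\le\nu$. Lemma~\ref{lem:mix} with $t=1/\theta-1$ gives
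\[
\rho(1/\theta;P,ab)\ge\frac{1+tr'\nu}{1+t\nu}\ge\frac{1+tr'}{1+t}=\theta+(1-\theta)r' .
\]
Let $r'\uparrow r$ and apply~\eqref{eq:inverse}. \qed

\section{Coherent Oracles for CPMM Networks}

\subsection{Comparing Two Scenarios}

If two scenarios have close residuals but disagree about a rate, then that rate is cheap to move in the benchmark.

\begin{lemma}\label{lem:two}
Let $(P,F)$ and $(P',F')$ be unit scenarios with residuals $\xi$ and $\xi'$. Put $h=\sqrt{P'/P}$, coordinatewise. If $z>0$ and $|h_a-h_b|>z\|\xi'-h_b\xi\|$, then for every $R>1$,
\[
\Gamma(R^2;P,ab)\le\min\Bigl\{\frac{(R-1)^2}{z^2}+\frac{R-1}{R+1},\ \ 1+\frac{(R-1/R)^2}{4z^2}\Bigr\}.
\]
\end{lemma}
\begin{proof}
Put $u=\sqrt P$, $u'=\sqrt{P'}$ and $D=F\cup F'$. For a parameter $\chi>0$, let
\[
g=\chi\,\frac{|u'-h_bu|}{|h_a-h_b|}\in\R_{\ge0}^V .
\]
Then $g_b=0$ and $g_a=\chi u_a$. Taking absolute values does not increase $|(\nabla\,\cdot)_e|$, so
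\begin{equation}\label{eq:energy}
\sum_{e\notin D}(\nabla g)_e^2\le\frac{\chi^2}{z^2},\qquad\sum_{e\notin D}(\nabla u)_e^2\le1 .
\end{equation}
We construct positive vectors $w$ with $w_b=u_b$ and $w_a=Ru_a$, and take $Q=w^2$ in the definition of $\Gamma$.

Fix a pool $e$. Multiply the values of $u,g,w$ at $e^+$ by $\sqrt{L_e}\,p_e^{-1/4}$, and their values at $e^-$ by $\sqrt{L_e}\,p_e^{1/4}$. Call the results $U_i,G_i,W_i$ for $i=1,2$, with the endpoints in either order. Then $|(\nabla u)_e|=|U_1-U_2|$ and $|(\nabla g)_e|=|G_1-G_2|$. By~\eqref{eq:cpmm},
\[
c_e(P,p_e(Q))=\Delta^2,\qquad \Delta:=\frac{U_2W_1-U_1W_2}{\sqrt{W_1W_2}} .
\]

\emph{First bound.} Take $\chi=R-1$ and $w=u+\min\{g,\chi u\}$. Write $\bar G_i=W_i-U_i$, and order the endpoints so that $G_1/U_1\ge G_2/U_2$. If $G_2/U_2\ge\chi$, then $\Delta=0$. Otherwise $\bar G_2=G_2$, $\bar G_1\le G_1$ and $\Delta\ge0$.

For $\theta\in[0,1]$, put $U_\theta=\theta U_1+(1-\theta)U_2$ and define $\bar G_\theta$ likewise. Then
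\[
U_2W_1-U_1W_2=U_\theta(\bar G_1-\bar G_2)-\bar G_\theta(U_1-U_2).
\]
Choose $\theta$ with $U_\theta+\bar G_\theta=\sqrt{W_1W_2}$, which is possible because the geometric mean lies between $W_1$ and $W_2$. With $\omega=\bar G_\theta/(U_\theta+\bar G_\theta)\in[0,1-1/R]$, we obtain
\[
0\le\Delta\le(1-\omega)\,|(\nabla g)_e|+\omega\,|(\nabla u)_e| .
\]
Let $\beta=(R-1)/(R+1)$. Since $\omega\le1-1/R=2\beta/(1+\beta)$, we have $(1-\omega)^2+\omega^2/\beta\le1$. Cauchy--Schwarz gives $\Delta^2\le(\nabla g)_e^2+\beta(\nabla u)_e^2$. Now sum over $e\notin D$ and use~\eqref{eq:energy}.

\emph{Second bound.} Take $\chi=(R-1/R)/2$ and $w=g+\sqrt{u^2+g^2}$. Consider the complex numbers $\zeta_i=\sqrt{W_i}+\mathrm i\,U_i/\sqrt{W_i}$. Since $W_i^2-2W_iG_i=U_i^2$, we have $\zeta_i^2=2(G_i+\mathrm i\,U_i)$. Therefore
\[
|\Delta|=|\mathrm{Im}(\zeta_1\bar\zeta_2)|=\tfrac12\bigl|\mathrm{Im}\bigl((\zeta_1-\zeta_2)\overline{(\zeta_1+\zeta_2)}\bigr)\bigr|\le\tfrac12|\zeta_1^2-\zeta_2^2| .
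\]
This says that $\Delta^2\le(\nabla g)_e^2+(\nabla u)_e^2$. Sum again using~\eqref{eq:energy}. \qed
\end{proof}

\subsection{Small Distortions}\label{app:local}

For unit vectors $\xi^1,\dots,\xi^\ell$ and $\bm x\in\R^\ell$, put
\[
d_{ij}(\bm x):=\|x_j\xi^i-x_i\xi^j\|=\|x_i\xi^i-x_j\xi^j\| .
\]
The two norms agree, as one sees by expanding their squares.

\begin{lemma}\label{lem:jung}
Let $2\le\ell\le m$, $\lambda=\sqrt{2-2/m}$ and $\bm x\in\R^\ell_{>0}$. There is a probability vector $\pi$ such that $\sum_i\pi_id_{ij}(\bm x)\le\lambda\,\pi\cdot\bm x$ for all $j$. It also satisfies $\|\bm x\|_\infty\le3\,\pi\cdot\bm x$.
\end{lemma}
\begin{proof}
By the minimax theorem, it suffices to find, for each probability vector $\mu$, some $\pi$ with $\sum_{i,j}\pi_i\mu_j(d_{ij}-\lambda x_i)\le0$. Take $\pi_i\propto\mu_ix_i$, and put $M_1=\sum_i\mu_ix_i$ and $M_2=\sum_i\mu_ix_i^2$. Since $d_{ij}$ is symmetric and $d_{ii}=0$, we must show that
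\[
\sum_{i\ne j}\mu_i\mu_j\,\frac{x_i+x_j}2\,d_{ij}\le\lambda M_2 .
\]
This follows by Cauchy--Schwarz from
\begin{align*}
\sum_{i\ne j}\mu_i\mu_jd_{ij}^2&=2M_2-2\Bigl\|\sum_i\mu_ix_i\xi^i\Bigr\|^2\le2M_2,\\
\sum_{i\ne j}\mu_i\mu_j\frac{(x_i+x_j)^2}4&=\frac{M_2+M_1^2}2-\sum_i\mu_i^2x_i^2\le\Bigl(1-\frac1\ell\Bigr)M_2 .
\end{align*}
The last step uses $\sum_i\mu_i^2x_i^2\ge M_1^2/\ell$, $M_1^2\le M_2$ and $\ell\ge2$.

For the final claim, let $x_j$ be the largest coordinate. From $d_{ij}\ge x_j-x_i$ we get $x_j\le(1+\lambda)\,\pi\cdot\bm x$. \qed
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:local}}

Since $K>\lambda^2$, we can choose $\eta\in(0,1)$ so small that
\begin{equation}\label{eq:eta}
\lambda+6(e^{2m\eta}-1)\le\sqrt{K-\eta}.
\end{equation}
Set $r_0=(1+\eta)^2$. For each unit scenario and each quoted pair with $\rho(K;P,ab)\le r_0$, impose the constraint with tolerance $\rho(K;P,ab)$.

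A common solution has the required property. Suppose that it is distorted by at least $r\le r_0$ in a unit scenario. If the corresponding constraint was imposed, then $\rho(K;P,ab)\ge r$. If it was not, then $\rho(K;P,ab)>r_0\ge r$. In both cases $\Gamma(r;P,ab)\le K$. It remains to check~\eqref{eq:cycle}.

\emph{One step of the cycle.} Let scenario $j$ have residual $\xi^j$, and put $u^j=\sqrt{P^j}$. Define
\[
R_j=\sqrt{\rho_j}\in(1,1+\eta],\qquad z_j=\frac{R_j-1}{\sqrt{K-\eta}}\le\eta .
\]
For all $i$ and $j$, the vector $h=u^i/u^j$ satisfies
\begin{equation}\label{eq:step}
|h_{a_{j+1}}-h_{a_j}|\le z_j\|\xi^i-h_{a_j}\xi^j\| .
\end{equation}
Indeed, suppose not. As $R\downarrow R_j$, the first bound of Lemma~\ref{lem:two} tends to at most $K-\eta+\eta/2<K$. So $\Gamma(R^2;P^j,a_ja_{j+1})<K$ for some $R>R_j$, which contradicts the definition of $\rho_j$.

\emph{Going around the cycle.} Put $\tau_j=u^j_{a_j}/u^j_{a_{j+1}}$ and $T=\tau_1\cdots\tau_\ell$. For $1\le j\le\ell+1$, define $\bm x^j\in\R^\ell_{>0}$ by
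\[
x^j_i=\tau_1\cdots\tau_{j-1}\,u^i_{a_j}.
\]
Then $\bm x^{\ell+1}=T\bm x^1$. Multiplying~\eqref{eq:step} by $x^j_j$ gives
\[
|x^{j+1}_i-x^j_i|\le z_j\,d_{ij}(\bm x^j).
\]
Each $d_{ij}$ vanishes at $0$ and is $2$-Lipschitz in the sup norm. Hence $\|\bm x^{j+1}-\bm x^j\|_\infty\le2\eta\|\bm x^j\|_\infty$, and so $\|\bm x^j-\bm x^1\|_\infty\le(e^{2m\eta}-1)\|\bm x^1\|_\infty$ for all $j$.

Take $\pi$ from Lemma~\ref{lem:jung} for $\bm x^1$. Using~\eqref{eq:eta} in the last step,
\begin{align*}
(T-1)\,\pi\cdot\bm x^1&\le\sum_jz_j\sum_i\pi_i\,d_{ij}(\bm x^j)\\
&\le\sum_jz_j\bigl(\lambda+6(e^{2m\eta}-1)\bigr)\,\pi\cdot\bm x^1\le\sum_j(R_j-1)\,\pi\cdot\bm x^1 .
\end{align*}
Thus $T\le1+\sum_j(R_j-1)\le\prod_jR_j$. Squaring gives~\eqref{eq:cycle}. \qed

\subsection{The Ball Oracle}\label{app:ball}

We prove Theorem~\ref{thm:ball}. Let $(P,F)$ be a unit scenario, with residual $\xi$ and $u=\sqrt P$, in which a pair is distorted by at least $r=R^2$. Name the assets so that
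\begin{equation}\label{eq:dist}
S_a/u_a\ge R\,S_b/u_b .
\end{equation}
We must show that $\Gamma(r;P,ab)\le\kappa(r)$. Define $s>0$ and $z_*>0$ by
\[
s=\frac{R-1}{R+1},\qquad z_*^2=\frac{(R-1)^2(R+3)}{4(R+1)} .
\]
These satisfy $(1+s)\sqrt{1+z_*^2/s}=R$.

\emph{Claim.} For every $0<z<z_*$, some unit scenario $(P',F')$ satisfies the hypothesis of Lemma~\ref{lem:two}.

Suppose that this fails for some $z$. Let $\mathcal B$ be the smallest ball containing $0$ and all points $h_b\xi'$, as $(P',F')$ ranges over the unit scenarios. Its radius is $\varrho=S_b/u_b>0$. Let $c$ be its center. Taking $(P',F')=(P,F)$ shows that $\xi\in\mathcal B$.

By assumption, every unit scenario satisfies
\[
\|h_a\xi'-h_b\xi'\|=|h_a-h_b|\le z\|\xi'-h_b\xi\|=z\|h_b\xi'-\xi\| .
\]
So each point $h_a\xi'$, and trivially the origin, lies within distance $z\|q-\xi\|$ of some $q\in\mathcal B$. Put $c'=c-s(\xi-c)$. For every $q\in\mathcal B$,
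\[
\|q-c'\|^2+s\|q-\xi\|^2=(1+s)\|q-c\|^2+s(1+s)\|\xi-c\|^2\le(1+s)^2\varrho^2 .
\]
By Cauchy--Schwarz,
\[
\|q-c'\|+z\|q-\xi\|\le(1+s)\sqrt{1+z^2/s}\;\varrho .
\]
Hence the ball with center $c'$ and this radius contains $0$ and all points $h_a\xi'$. The smallest such ball has radius $S_a/u_a$. As $z<z_*$, we get $S_a/u_a<R\varrho$, contradicting~\eqref{eq:dist}. This proves the claim.

Apply Lemma~\ref{lem:two} and let $z\uparrow z_*$. Its two bounds become
\[
\frac{4(R+1)}{R+3}+\frac{R-1}{R+1}\qquad\text{and}\qquad1+\frac{(R+1)^3}{R^2(R+3)}=2+\frac{3R+1}{R^2(R+3)} .
\]
So $\Gamma(r;P,ab)\le\kappa(r)$.

Finally, the first expression increases in $R$ and tends to $2$ as $R\to1$. The second decreases and tends to $2$ as $R\to\infty$. At $R=8/5$ both are below $2.493$. Hence $\kappa(r)<5/2$ for all $r>1$, with the stated limits. \qed

\end{document}
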